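\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{coro}{Corollary}
\def\mR{\mathbb{R}}
\def\mX{\mathbb{X}}
\def\mY{\mathbb{Y}}
\def\mL{\mathcal{L}}
\def\ols{\widehat\theta_{\operatorname{ols}}}
\def\st{\widehat\theta^{*}}
\numberwithin{equation}{section}

\begin{document}

\begin{center}
{\bf\Large Minimal Memory for Exact Stable Solutions\\ of Smooth Buffered Algorithms}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Buffered mini-batch gradient descent (BMGD) loads $K$ buffers of data in turn, computes at length on each, and passes a $p$-dimensional estimate to the next. For linear regression it converges to a stable solution, which generally differs from the ordinary least squares (OLS) estimator. We determine how much must be passed between buffers to close this gap when computation on a loaded buffer is free. Consider any deterministic, twice continuously differentiable scheme that repeats the same pass over $K\ge2$ fixed buffers of at least $p$ observations each, and carries $D$ real numbers from one buffer to the next. If $D<2p-\lfloor 2p/K\rfloor$, then for almost every dataset no linearly stable fixed point returns the OLS estimator. This threshold is exact for all $p$ and $K$. It is attained by a staggered algorithm, which converges linearly for smooth Polyak-\L ojasiewicz losses. We then study schemes with $K\ge3$ that, like BMGD, carry only the estimate and update it linearly. For Gaussian designs of size $N\ge320p$, a convergence factor $\rho$ forces a deviation from OLS of order at least $(1-\rho)\sqrt{p/N}$ standard errors in some direction. Moreover, no periodic schedule of repeated visits makes such a scheme exact on an open set of designs.
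\end{abstract}

\noindent{\bf KEYWORDS}: Buffered mini-batch gradient descent, Lower bound, Memory cost, Stable solution, Statistical efficiency

\section{Introduction}

When a dataset does not fit in memory, much of the training time is spent reading it from the hard drive. It is then attractive to compute for a long time on whatever has been loaded. Data echoing does so with single mini-batches (Choi et al., 2019; Agarwal et al., 2020). The buffered mini-batch gradient descent (BMGD) algorithm of Qi et al.\ (2023a) does so on a larger scale. It splits a sample of size $N$ into $K$ buffers, runs $T$ epochs with learning rate $\alpha$ on a loaded buffer, and hands the resulting $p$-dimensional estimate to the next buffer. For linear regression with a fixed partition, their Theorem 1 gives linear convergence to a {\it stable solution}. Their Theorem 2 places this solution within $O(\alpha T)$ of the ordinary least squares (OLS) estimator. Shrinking $\alpha T$ improves the second guarantee and weakens the first, and they suggest that this conflict may be unavoidable. Since computing on a loaded buffer is cheap, one should ask whether a better inner solver can remove it.

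Existing negative results on such fixed points concern particular solvers. For example, Qi et al.\ (2023b) study the gap to OLS for fixed mini-batch gradient descent. Safran and Shamir (2020) and Kim et al.\ (2025) give lower bounds for incremental gradient descent, and Cai and Diakonikolas (2024) do so for the incremental proximal method. In federated learning, Pathak and Wainwright (2020) show that local gradient and proximal steps have incorrect fixed points. Charles and Kone\v{c}n\'y (2021) derive a trade-off between speed and accuracy for a family of local update rules. On the positive side, extra memory restores exactness. One may store a gradient for every buffer (Blatt et al., 2007), or accumulate the full gradient in a second vector. The latter carries $2p$ numbers.

Lower bounds on memory are known when the operations are restricted. Ryu (2020), Malitsky and Tam (2023) and Morin et al.\ (2024) determine the minimal number of vectors stored by frugal splitting methods. These methods use one resolvent or direct evaluation per component, together with fixed linear combinations. Their storage is counted only at the end of an iteration, where one vector suffices for smooth losses. Sundararajan et al.\ (2019) rule out one-vector methods in a class of linear first-order algorithms on networks. For unrestricted smooth computation, the classical tools are message-space dimensions (Mount and Reiter, 1974) and ranks of mixed second derivatives across a cut (Abelson, 1980). However, a cut of our cycle severs two links, and one vector in each direction suffices for two parties. Hence a reduction to two parties cannot exclude even a $p$-dimensional state.

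Our main contribution is the exact state dimension needed when the inner solver is an arbitrary smooth map. For deterministic schemes that repeat one pass over $K\ge2$ fixed buffers, each with at least $p$ observations, a stable solution can equal the OLS estimator on a set of datasets of positive measure only if
\begin{equation}\label{eq:Dstar}
D\ \ge\ D^*=2p-\lfloor 2p/K\rfloor
\end{equation}
numbers are carried between buffers. We construct an algorithm that carries $D^*$ numbers and converges linearly to the OLS estimator. Thus no smooth inner solver makes BMGD exact once $K\ge3$, while gradient accumulation is not memory optimal when $K\le2p$. For linear schemes that carry only the estimate, we also quantify the conflict between speed and efficiency under Gaussian designs, and show that periodic revisits cannot restore exactness. To our knowledge, neither the threshold \eqref{eq:Dstar} nor these two solver-independent bounds were known.

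Section 2 defines the class of schemes and presents the new algorithm. Section 3.1 states the lower bounds for linear regression, and Section 3.2 gives the matching convergence result for general loss functions. Section 4 discusses what remains open. All proofs are in Appendix A.

\section{Methodology}

\subsection{The basic ideas}

Place the $K$ buffers on a cycle, and call the transition from one buffer to the next a {\it link}. The global estimator is the point at which the $K$ buffer gradients sum to zero. Reaching it involves two tasks.
\begin{itemize}
\item {\bf Sharing the Estimate.} All buffers must evaluate their gradients at the same point. Each coordinate of that point has to cross $K-1$ links.
\item {\bf Summing the Gradients.} The $K$ gradients must be added. Each coordinate of the running sum also has to cross $K-1$ links.
\end{itemize}
This suggests a total load of $2(K-1)p$ numbers per iteration. If different coordinates start at different buffers, the load can be spread evenly over the $K$ links, which gives \eqref{eq:Dstar}. This count is only a guide, because a scheme might merge the two tasks by a nonlinear encoding, or might use no gradients at all. Theorem \ref{thm1} shows that no smooth scheme gains anything in these ways.

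\subsection{Buffered schemes and the staggered algorithm}

Let $Z_k=(\mX_k,\mY_k)\in\mR^{N_0\times(p+1)}$ collect the predictors and responses of the $k$-th buffer, where $N=KN_0$. Write $\mL_k(\theta)$ for its average loss, $\dot\mL_k$ for the gradient, and $\mL=K^{-1}\sum_k\mL_k$. Buffer indices are read modulo $K$. We use $\|\cdot\|$ for the Euclidean and spectral norms.

A {\it buffered scheme} with state dimension $D$ updates a state in $\mR^D$ by
\begin{equation}\label{eq:scheme}
z_{r,k}=\Phi_k(z_{r,k-1},Z_k)\quad(1\le k\le K),\qquad z_{r,0}=z_{r-1,K},
\end{equation}
where $r$ counts iterations. Its output is either $\Psi(z_{r,K-1},Z_K)$ or $\Psi(z_{r,1},\dots,z_{r,K})$. The first form is anything computable on the last buffer. The second allows, for instance, averaging the states over a pass. The maps $\Phi_k$ and $\Psi$ are arbitrary twice continuously differentiable functions on open sets, and they do not depend on $r$. Working memory within a buffer is free. Everything retained from one buffer to the next counts toward $D$.

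BMGD with fixed mini-batches is a scheme with $D=p$. So are its variants with buffer-dependent learning rates, proximal or Newton steps, or momentum that is reset at each load. Some regularity of the maps is necessary, since one real number can otherwise store several by interleaving digits.

A {\it stable solution} is a tuple $z=(z_1,\dots,z_K)$ with $z_k=\Phi_k(z_{k-1},Z_k)$ for all $k$, such that $A_K\cdots A_1$ has spectral radius less than one. Here $A_k$ is the Jacobian of $\Phi_k$ with respect to the state at $(z_{k-1},Z_k)$. By the implicit function theorem, it extends uniquely to a twice continuously differentiable {\it branch} of stable solutions for nearby datasets. We write $\st$ for the output, and call the solution {\it exact} if $\st$ minimizes $\mL$.

We next describe the new algorithm. Split the $p$ coordinates into $K$ blocks, possibly empty, of sizes $p_k=\lfloor kp/K\rfloor-\lfloor(k-1)p/K\rfloor$. Let $\theta_{[k]}$ be the $k$-th block of $\theta$ and $\theta_{[-k]}$ the remaining coordinates. Algorithm \ref{alg1} maintains an estimate $\theta$ and an accumulator $a$. Each block performs a forward-backward step (Lions and Mercier, 1979), but different blocks take their backward steps on different buffers.

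\begin{algorithm}[ht]
\caption{Staggered buffered gradient descent}\label{alg1}
\begin{algorithmic}[1]
\REQUIRE Learning rate $\alpha$, iteration number $R$, initial $\theta=\theta_0$ and $a$ with $a_{[K]}=\theta_{[K]}$.
\FOR{$r=1,\dots,R$}
\FOR{$k=1,\dots,K$}
\STATE Load buffer $k$ and set $\theta_{[k]}=\operatorname{argmin}_u\big\{\mL_k(u,\theta_{[-k]})+K\|u-a_{[k]}\|^2/(2\alpha)\big\}$.
\STATE Set $a=a-(\alpha/K)\dot\mL_k(\theta)$.
\ENDFOR
\STATE Set $\theta_r=\theta$.
\ENDFOR
\ENSURE $\theta_R$
\end{algorithmic}
\end{algorithm}

Each buffer is loaded once per iteration, as in BMGD. To find the memory cost, note that the optimality condition in line 3 gives $a_{[k]}=\theta_{[k]}$ after line 4. In addition, the next buffer overwrites $\theta_{[k+1]}$ without reading it. It is therefore enough to carry $a$ and the blocks $\theta_{[j]}$ with $j\notin\{k,k+1\}$. These are
\[
2p-p_k-p_{k+1}=2p-\lfloor(k+1)p/K\rfloor+\lfloor(k-1)p/K\rfloor\le D^*
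\]
numbers, which we pad with zeros to length $D^*$.

\section{Theoretical Results}

\subsection{Lower bounds for linear regression model}

Take $\mL_k(\theta)=\|\mY_k-\mX_k\theta\|^2/(2N_0)$. Throughout this subsection we assume $N_0\ge p$ and consider buffers with $\operatorname{rank}(\mX_k)=p$. Put $H_k=\mX_k^\top\mX_k/N_0$ and $b_k=\mX_k^\top\mY_k/N_0$, so that $\ols=(\sum_kH_k)^{-1}\sum_kb_k$.

\subsubsection{Minimal state dimension}

\begin{theorem}[Minimal State]\label{thm1}
Let $K\ge2$ and consider any buffered scheme with $D<D^*$. \\
(a) On any branch of stable solutions, there is no dataset at which all first and second derivatives of $\st-\ols$ with respect to the data vanish. \\
(b) The datasets at which the scheme has an exact stable solution form a set of Lebesgue measure zero.
\end{theorem}

Theorem \ref{thm1} is proved in Appendix A.1, and Theorem \ref{thm4} below shows that $D^*$ is attained. We make two observations. First, $D^*=p$ for $K=2$, whereas $D^*>p$ for every $K\ge3$. The ratio $D^*/p$ is about $4/3$ for three buffers and about $1.8$ for ten. Second, the failure occurs on almost every dataset, and it is already visible in the second-order expansion of the estimator. This has the following statistical consequence.

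\begin{coro}\label{cor1}
Fix $p$, $K\ge2$ and the number $M$ of equally sized mini-batches per buffer. Let $(X_i,Y_i)$ be independent and identically distributed, and let the distinct entries of $(X_iX_i^\top,X_iY_i)$ have a finite nonsingular covariance matrix. Consider a scheme with $D<D^*$ whose maps do not depend on $N$ and are twice continuously differentiable functions of the state and of the mini-batch averages of these entries. Suppose it has a stable solution when the averages equal their expectations. Then, on the corresponding branch,
\[
\lim_{c\downarrow0}\ \limsup_{N\to\infty}\ P\big(\|\st-\ols\|\le c/N\big)=0 .
\]
\end{coro}

The saving of $\lfloor2p/K\rfloor$ numbers relies on a fixed order. Algorithm 1 of Qi et al.\ (2023a) instead draws a new partition in every iteration. For the state at the end of an iteration to settle under such reshuffling, its stable value should at least be unaffected by the order of the buffers.

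\begin{prop}[Reordered Buffers]\label{prop1}
Let $K\ge3$. Suppose a buffered scheme has a branch of exact stable solutions on a neighborhood of a dataset with $Z_1=\dots=Z_K$. If the component $z_K$ of this branch is invariant under permutations of the buffers, then $D\ge2p$.
\end{prop}

Corollary \ref{cor1} and Proposition \ref{prop1} are proved in Appendix A.2. Gradient descent with an accumulated full gradient meets the requirements of Proposition \ref{prop1} with $D=2p$. It is therefore memory optimal among order-invariant schemes.

\subsubsection{Convergence speed and statistical efficiency}

We now return to schemes that carry only the estimate. A {\it linear one-vector scheme} updates $\theta\in\mR^p$ by
\begin{equation}\label{eq:linear}
\theta\ \leftarrow\ A_k(\mX_k)\,\theta+B_k(\mX_k)\,\mY_k,\qquad k=1,\dots,K,
\end{equation}
where $A_k$ and $B_k$ are arbitrary measurable matrix functions. No smoothness is required here. This class contains the linear system of Qi et al.\ (2023a) for all $\alpha$, $T$ and $M$.

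Let $\mX$ and $\mY$ stack all buffers, let $G=\mX^\top\mX$, and let $\rho$ be the spectral radius of $C=A_K\cdots A_1$. When $\rho<1$, the estimate at the end of an iteration converges to $\st=W\mY$ for some matrix $W=W(\mX)$. For homoscedastic uncorrelated errors, define $\eta\ge0$ by
\[
\eta^2=\max_{c\ne0}\frac{\operatorname{var}\{c^\top(\st-\ols)\mid\mX\}}{\operatorname{var}(c^\top\ols\mid\mX)}=\big\|G^{1/2}(W-G^{-1}\mX^\top)\big\|^2 .
\]
If $\st$ is conditionally unbiased, as it is for BMGD, then $1+\eta^2$ is the largest ratio of the variance of $c^\top\st$ to that of $c^\top\ols$.

\begin{theorem}[Speed and Efficiency]\label{thm2}
Let $K\ge3$ and $N\ge320p$. Let the rows of $\mX$ be independent $N(0,\Sigma)$ vectors with $\Sigma$ positive definite. For every linear one-vector scheme, every $0\le\rho_0<1$ and every $0<t\le1$,
\[
P\Big\{\rho\le\rho_0\ \text{ and }\ \eta\le t(1-\rho_0)\sqrt{p/N}\Big\}\le(1200\,t)^{p/2}+6e^{-N/640}.
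\]
\end{theorem}

The proof is in Appendix A.3, and the constants have not been optimized. The bound does not involve $K$ or the work done on a buffer, and the scheme may know $\Sigma$. In particular, suppose $p/N$ tends to a limit in $(0,1/320)$ and $\rho$ stays bounded away from one. Then $\eta$ stays bounded away from zero with probability tending to one. In this regime the conflict suspected by Qi et al.\ (2023a) is present for every linear inner solver. The next result shows that the order of the bound is correct.

\begin{prop}\label{prop2}
Let $0.6\le\rho_0<1$ and $m=0.4K/(1-\rho_0)$. On buffer $k$, take one full gradient step with learning rate $1/(m+k)$. If $\delta=\max_k\|H_k-I_p\|\le0.1$, then $\rho\le\rho_0$ and $\eta\le9\delta(1-\rho_0)$.
\end{prop}

For fixed $K$ and $\Sigma=I_p$, we have $\delta=O_p(\sqrt{p/N})$, and a known $\Sigma$ can be reduced to $I_p$. Hence the order $(1-\rho_0)\sqrt{p/N}$ is attained when $K$ is fixed, $\Sigma$ is known, $\rho_0\ge0.6$ and $p/N$ is small.

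\subsubsection{Repeated visits to the buffers}

One might try to repair a one-vector scheme by loading the buffers several times per period. Examples are forward and backward sweeps, cyclic learning rates, and compositions with negative steps. A {\it periodic} linear one-vector scheme repeats a fixed finite list of updates
\[
\theta\ \leftarrow\ A_i(\mX_{k_i})\,\theta+B_i(\mX_{k_i})\,\mY_{k_i},\qquad i=1,\dots,\ell,
\]
with arbitrary indices $k_i$ and arbitrary functions $A_i$ and $B_i$. We define $C=A_\ell\cdots A_1$, $\rho$ and $\st$ over one period.

\begin{theorem}[Repeated Visits]\label{thm3}
Let $K\ge3$. For any periodic linear one-vector scheme, there is no nonempty open set of designs on which $\rho<1$ and $\st=\ols$ for all $\mY$.
\end{theorem}

The proof in Appendix A.4 shows that exactness forces $\det C=1$ at some design, so the scheme cannot contract there. Neither $K\ge3$ nor the state dimension $p$ can be relaxed. For $K=2$, a gradient step on one buffer followed by a proximal step on the other is exact. With $p+1$ numbers, one can accumulate one partial derivative per pass and run cyclic coordinate descent, using $p$ passes per period.

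\subsection{Convergence analysis for general loss functions}

We finally show that $D^*$ numbers suffice with one pass per period. This holds well beyond least squares, under the following conditions.
\begin{itemize}
\item[(A1)] ({\sc $L$-smoothness}) Each $\dot\mL_k$ is $L$-Lipschitz on $\mR^p$.
\item[(A2)] ({\sc Polyak-\L ojasiewicz Condition}) We have $\mL^*=\inf\mL>-\infty$, and for some $0<\mu\le L$ the inequality $\|\dot\mL(\theta)\|^2\ge2\mu\{\mL(\theta)-\mL^*\}$ holds on $\mR^p$.
\end{itemize}
Neither convexity nor bounded gradients is assumed.

\begin{theorem}[Staggered Algorithm]\label{thm4}
Let $K\ge2$, assume (A1) and (A2), and let $0<\alpha\le1/(4L)$. Define $V_r=\mL(\theta_r)-\mL^*+L\|\theta_r-\theta_{r-1}\|^2$. Then Algorithm \ref{alg1} is well defined,
\[
V_R\le(1-\alpha\mu)^{R-1}V_1\qquad\text{for all }R\ge1,
\]
and $\theta_R$ converges to a minimizer of $\mL$. For least squares, it is a buffered scheme with $D=D^*$ that has an exact stable solution whenever all $H_k$ are positive definite with $\|H_k\|\le L$.
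\end{theorem}

The proof is in Appendix A.5. With $\alpha=1/(4L)$, the excess loss falls below $\epsilon V_1$ after $O\{(L/\mu)\log(1/\epsilon)\}$ passes, whatever the number of buffers. This is the order guaranteed for full gradient descent. For comparison, Theorem 3 of Qi et al.\ (2023a) bounds the excess loss of BMGD by order $R^{-2}$, up to logarithms. Note that line 3 of Algorithm \ref{alg1} must be solved exactly. For least squares it is a linear system in $p_k$ unknowns.

\section{Concluding remarks}

For three or more buffers, the gap between the BMGD stable solution and the OLS estimator is caused by the size of the state. No smooth inner solver removes it. Among smooth schemes that repeat one pass over fixed buffers, the smallest state that allows an exact stable solution has dimension $2p-\lfloor2p/K\rfloor$.

Our lower bounds concern schemes that repeat a fixed list of updates and forget their initial value. They do not cover diminishing learning rates, under which BMGD does approach the global estimator. Three questions remain open. First, we do not know whether Theorem \ref{thm3} holds for nonlinear schemes. Second, for $K\ge3$, a state of dimension $p+1$ suffices with $p$ passes per period and $D^*$ is needed with one pass, but the trade-off between these cases is unknown. Third, we have no analogue of Theorem \ref{thm2} for $p<D<D^*$.

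\appendix
\section{Proofs}

\subsection{Proof of Theorem \ref{thm1}}

Suppose that all first and second derivatives of $\st-\ols$ vanish at some dataset, and that $D<2p$. We show that $KD\ge2(K-1)p$. Since $D$ is an integer, this gives $D\ge D^*$ and proves (a). Step 2 uses mixed derivatives in the spirit of Abelson (1980). Step 3 is a cut-and-paste argument of the kind used in communication complexity; see Alon et al.\ (2017) for the related problem of testing equality on a graph.

\medskip\noindent{\sc Step 1: Linearization.}
Let $\xi_k=(H_k,b_k)$. Through any buffer $(\mX^0,\mY^0)$ with moments $(H^0,b^0)$, the map from data to moments has the smooth right inverse
\[
\mX=\mX^0(H^0)^{-1/2}H^{1/2},\qquad \mY=\mY^0+\mX H^{-1}(b-\mX^\top\mY^0/N_0).
\]
Composing with these inverses, we regard all quantities as functions of $(\xi_1,\dots,\xi_K)$. A direction is a tuple $v=(v_1,\dots,v_K)$ with $v_k=(E_k,f_k)$, where $E_k$ is symmetric and $f_k\in\mR^p$. All derivatives are taken at the given dataset. With $J_k=\partial\Phi_k/\partial\xi_k$, we have
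\begin{equation}\label{eq:lin}
\partial_vz_k=A_k\,\partial_vz_{k-1}+J_kv_k\qquad(1\le k\le K).
\end{equation}
Because $I-A_K\cdots A_1$ is invertible, this cyclic system has a unique solution for any given forcing terms.

Write $\theta=\ols$, $\bar H=\sum_kH_k$ and $E(v)=\sum_kE_k$. Differentiating $\bar H\theta=\sum_kb_k$ gives
\begin{equation}\label{eq:ols}
\bar H\,\partial_v\theta=\sum_k(f_k-E_k\theta),\qquad
\bar H\,\partial_w\partial_v\theta=-E(v)\,\partial_w\theta-E(w)\,\partial_v\theta .
\end{equation}
By assumption, $\st$ has the same first and second derivatives as $\theta$.

\medskip\noindent{\sc Step 2: Every buffer must know the estimator.}
We claim that, for every $k$ and every direction $w$,
\begin{equation}\label{eq:know}
w_k=0\ \text{ and }\ \partial_wz_{k-1}=0\quad\Longrightarrow\quad\partial_w\theta=0 .
\end{equation}
If the output is $\Psi(z_{K-1},Z_K)$ and $k=K$, this follows from the chain rule. In all other cases, $\xi_k$ is not an argument of $\Psi$.

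Take any $(E,f)\in\ker J_k$, and let $v$ have $v_k=(E,f)$ and all other components zero. Then \eqref{eq:lin} gives $\partial_vz=0$. Let $x_l=(z_{l-1},\xi_l)$ be the input of $\Phi_l$. Differentiating twice,
\[
\partial_w\partial_vz_l=A_l\,\partial_w\partial_vz_{l-1}+\Phi_l''[\partial_vx_l,\partial_wx_l].
\]
The last term vanishes for every $l$, because $\partial_vx_l=0$ for $l\ne k$ and $\partial_wx_k=0$. Hence $\partial_w\partial_vz=0$. Both $\partial_v$ and $\partial_w\partial_v$ therefore annihilate every argument of $\Psi$, so $\partial_v\theta=\partial_w\partial_v\theta=0$.

Put $u=\partial_w\theta$. By \eqref{eq:ols}, we obtain $f-E\theta=0$ and $Eu=0$. Thus $\ker J_k$ lies in the kernel of the map $(E,f)\mapsto(f-E\theta,Eu)$. If $u\ne0$, this map is onto $\mR^{2p}$, since a symmetric matrix can send $u$ to any vector. Then $D\ge\operatorname{rank}(J_k)\ge2p$, a contradiction. This proves \eqref{eq:know}.

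From now on we perturb only the vectors $b_k$. Thus $w=(w_1,\dots,w_K)\in\mR^{Kp}$, and $J_k$ is restricted to such directions. Define the linear maps $y_k(w)=\partial_wz_k$ and $s(w)=\sum_kw_k=\bar H\partial_w\theta$. We have two facts.
\begin{itemize}
\item[(F1)] If $w_k=0$ and $y_{k-1}(w)=0$, then $s(w)=0$.
\item[(F2)] Each $J_k$ is injective on $\mR^p$. Hence, by \eqref{eq:lin}, $y_1(w)=\dots=y_K(w)=0$ implies $w=0$.
\end{itemize}
Fact (F1) restates \eqref{eq:know}. For (F2), let $w$ be supported on buffer $k$ with $J_kw_k=0$. Then all $y_l(w)$ vanish, and (F1) at any other buffer gives $w_k=s(w)=0$.

\medskip\noindent{\sc Step 3: Counting over all links.}
Let $\mathcal U$ be the space of tuples $(u,t_2,\dots,t_K)$ with $u\in\mR^{Kp}$, $s(u)=0$ and $t_k\in\mR^p$. Its dimension is $2(K-1)p$. Given such a tuple, set $t_1=0$ and define $K$ directions
\[
w^{(k)}=k\,u+(t_k,0,\dots,0),\qquad 1\le k\le K,
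\]
so that $s(w^{(k)})=t_k$. With $w^{(K+1)}=w^{(1)}$, define the mismatch on link $k$ as
\[
m_k=y_k(w^{(k)})-y_k(w^{(k+1)})\in\mR^D .
\]
It suffices to show that the linear map from $\mathcal U$ to $(m_1,\dots,m_K)\in\mR^{KD}$ is injective.

Suppose all $m_k$ vanish. Let $w$ be the direction whose $k$-th component is that of $w^{(k)}$, and let $\widetilde y_k=y_k(w^{(k)})$. Since $m_{k-1}=0$, we have $y_{k-1}(w^{(k)})=\widetilde y_{k-1}$. Then \eqref{eq:lin} for $w^{(k)}$ gives $\widetilde y_k=A_k\widetilde y_{k-1}+J_kw_k$. By uniqueness, $\widetilde y_k=y_k(w)$ for all $k$.

Consequently, $w-w^{(k)}$ has zero $k$-th component and satisfies $y_{k-1}(w-w^{(k)})=0$. By (F1), $t_k=s(w)$ for every $k$, so all $t_k$ equal $t_1=0$. The mismatches now reduce to $m_k=-y_k(u)$ for $k<K$ and $m_K=(K-1)y_K(u)$. By (F2), $u=0$. This proves (a).

\medskip\noindent{\sc Step 4: Proof of (b).}
By the Lindel\"of property, countably many branches cover all pairs consisting of a dataset and a stable solution. On one branch, put $h=\st-\ols$. By (a), every zero of $h$ lies in one of the sets
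\[
\{h_i=0,\ \nabla h_i\ne0\}\qquad\text{or}\qquad\{\partial_jh_i=0,\ \nabla\partial_jh_i\ne0\}.
\]
Each is a continuously differentiable hypersurface and has measure zero. \qed

\subsection{Proofs of Corollary \ref{cor1} and Proposition \ref{prop1}}

For Corollary \ref{cor1}, note that $\xi_k$ is a linear surjective function of the mini-batch averages. It thus has an affine right inverse through any point, and the proof of Theorem \ref{thm1}(a) applies with these averages as the data. Expand $\st-\ols$ about the population values. Its first nonzero Taylor term $h_j$ has degree $j\le2$. By the central limit theorem, $N^{j/2}(\st-\ols)$ converges in distribution to $h_j(\zeta)$, where $\zeta$ is a nondegenerate Gaussian vector. Since $h_j$ is a nonzero polynomial map, $h_j(\zeta)\ne0$ almost surely. The claim follows.

For Proposition \ref{prop1}, suppose $D<2p$, so that (F1) and (F2) hold at the given dataset. Use the same right inverse for all buffers in Step 1. Then $z_K$ is a symmetric function of $\xi_1,\dots,\xi_K$, differentiated at a point where they coincide. Hence $y_K(w)$ depends only on $s(w)$.

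Take $w=(w_1,0,w_3,0,\dots,0)$ with $y_1(w)=0$. Fact (F1) at $k=2$ gives $w_1+w_3=0$, so $y_K(w)=0$. Then \eqref{eq:lin} gives $J_1w_1=0$, and (F2) gives $w_1=w_3=0$. Thus $y_1$ is injective on a space of dimension $2p$, which contradicts $D<2p$. \qed

\subsection{Proofs of Theorem \ref{thm2} and Proposition \ref{prop2}}

\noindent{\sc Step 1: Reductions.}
Replacing $\mX$ by $\mX\Sigma^{-1/2}$ and $\theta$ by $\Sigma^{1/2}\theta$ preserves the form \eqref{eq:linear}, as well as $\rho$ and $\eta$. We may thus take $\Sigma=I_p$. Merge consecutive buffers into three groups, each with at least $\lfloor K/3\rfloor\ge K/5$ buffers. The composed update of a group again has the form \eqref{eq:linear}. So we may work with three buffers of sizes $N_j\ge N/5$. Write $G_j=\mX_j^\top\mX_j$.

The singular values of an $n\times p$ standard Gaussian matrix with $n\ge p$ lie within $\sqrt p+x$ of $\sqrt n$ with probability at least $1-2e^{-x^2/2}$ (Davidson and Szarek, 2001, Theorem II.13). Take $x=\sqrt{N_j}/8$, and note that $\sqrt p\le\sqrt{N_j}/8$. Outside an event of probability at most $6e^{-N/640}$,
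\begin{equation}\label{eq:cond}
\text{the eigenvalues of $G_j$ lie in $[N_j/2,\,2N_j]$ for $j=1,2,3$.}
\end{equation}
Let $\eta_0=t(1-\rho_0)\sqrt{p/N}$. Let $\mathcal G$ be the set of designs satisfying \eqref{eq:cond}, $\rho\le\rho_0$ and $\eta\le\eta_0$. It remains to show that $P(\mX\in\mathcal G)^2\le(1200t)^p$.

\medskip\noindent{\sc Step 2: An identity on $\mathcal G$.}
Put $S=(I-C)^{-1}$. The blocks of $W$ acting on $\mY_1$ and $\mY_3$ are $W_1=SA_3A_2B_1$ and $W_3=SB_3$. For $j=1,3$, define
\[
\beta_j=B_j\mX_jG_j^{-1},\qquad F_j=G\,(W_j-G^{-1}\mX_j^\top)\,\mX_jG_j^{-1}.
\]
On $\mathcal G$ we have $\|F_j\|\le\sqrt{2N}\,\eta_0\sqrt{10/N}\le5\eta_0\le1/2$. Moreover, $I+F_3=GS\beta_3$ and $I+F_1=GSA_3A_2\beta_1$, so $\beta_1$ and $\beta_3$ are invertible. Let $Q_3=\beta_3^{-1}$ and $Q_1=\beta_1^{-1}A_1$. Then
\begin{equation}\label{eq:Q}
(I+F_3)Q_3=GS,\qquad(I+F_1)Q_1=GSC .
\end{equation}
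Subtracting gives $(I+F_3)Q_3-(I+F_1)Q_1=G$. The matrices $Q_1$ and $Q_3$ do not depend on $\mX_2$.

\medskip\noindent{\sc Step 3: Resampling the middle buffer.}
Form $\mX'$ by replacing $\mX_2$ with an independent copy, and mark the resulting quantities with primes. If both designs lie in $\mathcal G$, then
\[
G_2'-G_2=(F_3'-F_3)Q_3-(F_1'-F_1)Q_1 .
\]
Let $v\in\mathbb C^p$ be a unit eigenvector of $C$. Its eigenvalue has modulus at most $\rho_0$. By \eqref{eq:Q}, both $\|Q_3v\|$ and $\|Q_1v\|$ are at most $4N/(1-\rho_0)$. Hence $\|(G_2'-G_2)v\|\le80t\sqrt{pN}$. Let $u$ be the larger of the real and imaginary parts of $v$, scaled to unit length. Then
\begin{equation}\label{eq:ball}
\|G_2'u-G_2u\|\le120\,t\sqrt{pN}\le270\,t\sqrt{pN_2}.
\end{equation}

Now fix $\mX\in\mathcal G$, which fixes $u$ and $G_2u$. We can write $G_2'u=\chi u+\sqrt\chi\,g$, where $\chi\sim\chi^2_{N_2}$ and $g$ is an independent standard Gaussian vector on $u^\perp$. The density of $\chi$ is at most $N_2^{-1/2}$. On the region $\chi\ge N_2/2$, which \eqref{eq:cond} requires, the density of $G_2'u$ is therefore at most $N_2^{-p/2}$. A ball of radius $x$ in $\mR^p$ has volume at most $(x\sqrt{2\pi e/p})^p$. By \eqref{eq:ball},
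\[
P(\mX'\in\mathcal G\mid\mX)\le(270\sqrt{2\pi e}\,t)^p\le(1200t)^p .
\]
Given $(\mX_1,\mX_3)$, the two designs are independent and identically distributed. Jensen's inequality gives $P(\mX\in\mathcal G)^2\le P(\mX\in\mathcal G,\mX'\in\mathcal G)\le(1200t)^p$. This proves Theorem \ref{thm2}.

\medskip
For Proposition \ref{prop2}, let $\gamma=K/m\le1$. The update matrices are
\[
A_k=I-\frac{H_k}{m+k}=\frac{m+k-1}{m+k}\Big(I-\frac{H_k-I}{m+k-1}\Big).
\]
The scalar factors telescope. Hence $(m+k)^{-1}A_K\cdots A_{k+1}=(m+K)^{-1}(I+\Gamma_k)$ with $\|\Gamma_k\|\le e^{\gamma\delta}-1\le2\gamma\delta$. Likewise,
\[
\rho\le\|C\|\le(1+2\gamma\delta)/(1+\gamma)\le1-0.4\gamma=\rho_0 .
\]
Since $I-C=\sum_kA_K\cdots A_{k+1}(I-A_k)$, the stable solution satisfies $\sum_k(I+\Gamma_k)(H_k\st-b_k)=0$. Let $\Omega=K^{-1}\sum_k(I+\Gamma_k)H_k$. Then $\|\Omega-I\|\le0.32$, so $\|\Omega^{-1}\|\le1.5$. By the normal equations,
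\[
\st-\ols=\Omega^{-1}N^{-1}\sum_k\Gamma_k\mX_k^\top(\mY_k-\mX_k\ols).
\]
We have $\|\mX_k\|^2\le1.1N_0$, $\|G\|\le1.1N$ and $\sum_k\|\mY_k-\mX_k\ols\|\le\sqrt K\|\mY\|$. Thus $\|G^{1/2}(\st-\ols)\|\le3.3\gamma\delta\|\mY\|$ for all $\mY$, and $\eta\le3.3\gamma\delta\le9\delta(1-\rho_0)$. \qed

\subsection{Proof of Theorem \ref{thm3}}

Suppose such an open set exists. One period maps $\theta$ to $C\theta+\sum_kU_k\mY_k$, where $U_k=\sum_{i:k_i=k}A_\ell\cdots A_{i+1}B_i$. Exactness gives $U_k=(I-C)G^{-1}\mX_k^\top$. With $G_k=\mX_k^\top\mX_k$ and $\Pi=U_1\mX_1G_1^{-1}$, we obtain $C=I-\Pi G$.

Fix a design in the open set and mark it with a superscript $0$. Vary its first three buffers by
\[
\mX_j(x_j)=\mX_j^0(G_j^0)^{-1/2}\{G_j^0+(x_j-1/3)G^0\}^{1/2},\qquad j=1,2,3,
\]
where each $x_j$ ranges over a small open interval $\mathcal I$ around $1/3$. Then $G=(x_1+x_2+x_3)G^0$.

Call a function on $\mathcal I^3$ {\it separable} if it is a finite sum of products $f_1(x_1)f_2(x_2)f_3(x_3)$. Separable functions form an algebra. This algebra contains the entries of $\Pi$, because each $A_i$ and $B_i$ depends on one buffer only. For the same reason, $\det C=\prod_i\det A_i$ is a single product $d_1(x_1)d_2(x_2)d_3(x_3)$. Expanding $\det(I-\Pi G)$ shows that
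\[
q(x_1,x_2,x_3)=\frac{1-d_1(x_1)d_2(x_2)d_3(x_3)}{x_1+x_2+x_3}
\]
is separable, say with $\nu$ terms. We now adapt the classical argument that a Loewner matrix of finite rank comes from a rational function.

Fix $x_3\in\mathcal I$ and any distinct $s_0,\dots,s_\nu\in\mathcal I$. The $\nu+1$ functions $q(\cdot,s_j,x_3)$ are linearly dependent. So there are $\gamma_j$, not all zero, such that
\begin{equation}\label{eq:loewner}
\sum_j\frac{\gamma_j}{x+s_j+x_3}=d_1(x)\sum_j\frac{\gamma_j\,d_2(s_j)d_3(x_3)}{x+s_j+x_3}\qquad(x\in\mathcal I).
\end{equation}
The left sum is a nonzero rational function, and hence so is the right sum. Let $\phi$ be the right sum divided by the left sum. Then $d_1\phi=1$ on $\mathcal I$ outside a finite set. In particular, the rational function $\phi$ does not depend on the choices made.

Take an index $j$ with $\gamma_j\ne0$. The residues of the two sums in \eqref{eq:loewner} at $x=-s_j-x_3$ show that $\phi(-s_j-x_3)=d_2(s_j)d_3(x_3)$. Since the $\nu+1$ points were arbitrary, for each $x_3$ we have
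\begin{equation}\label{eq:phi}
\phi(-x_2-x_3)=d_2(x_2)d_3(x_3)\quad\text{for all but at most $\nu$ values of $x_2\in\mathcal I$.}
\end{equation}
As $\phi$ is not identically zero, $d_3$ never vanishes. Apply \eqref{eq:phi} to two different values of $x_3$. It follows that a nontrivial translate of $\phi$ is a nonzero multiple of $\phi$. The finite set of complex zeros and poles of $\phi$ is then invariant under this translation, so it is empty. Hence $\phi$ is constant.

Combining $d_1\phi=1$ with \eqref{eq:phi} gives a design at which $\det C=d_1d_2d_3=1$. This contradicts $\rho<1$. \qed

\subsection{Proof of Theorem \ref{thm4}}

Since $K/\alpha>L$, the objective in line 3 is strongly convex and has a unique minimizer. We treat the algorithm as gradient descent with delayed gradients, as is usual for aggregated gradient methods (G\"urb\"uzbalaban et al., 2017).

Let $\Delta_r=\theta_r-\theta_{r-1}$. Let $\theta_{r,l}$ be the estimate after line 3 on buffer $l$ in iteration $r$. Its first $l$ blocks come from $\theta_r$ and the others from $\theta_{r-1}$. For $r\ge2$, it follows that
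\begin{equation}\label{eq:delay}
\|\theta_{r,l}-\theta_{r-1}\|\le\|\Delta_r\|,\qquad\|\theta_{r-1,l}-\theta_{r-1}\|\le\|\Delta_{r-1}\|.
\end{equation}
Recall that $a_{[k]}=\theta_{[k]}$ after each visit to buffer $k$. Summing the updates of $a_{[k]}$ between two such visits gives
\[
(\Delta_r)_{[k]}=-\frac\alpha K\Big\{\sum_{l>k}\dot\mL_l(\theta_{r-1,l})+\sum_{l\le k}\dot\mL_l(\theta_{r,l})\Big\}_{[k]} .
\]
Each buffer appears exactly once on the right. Write $g_r=\dot\mL(\theta_{r-1})$ and $\Delta_r=-\alpha(g_r+e_r)$. Apply Jensen's inequality in each block, sum over the blocks, and use \eqref{eq:delay}. This yields
\begin{align*}
\|e_r\|^2&\le\frac1K\sum_{l=1}^K\Big\{\|\dot\mL_l(\theta_{r-1,l})-\dot\mL_l(\theta_{r-1})\|^2+\|\dot\mL_l(\theta_{r,l})-\dot\mL_l(\theta_{r-1})\|^2\Big\}\\
&\le L^2\big(\|\Delta_{r-1}\|^2+\|\Delta_r\|^2\big).
\end{align*}
Also, $2g_r^\top\Delta_r=\alpha\|e_r\|^2-\alpha\|g_r\|^2-\alpha^{-1}\|\Delta_r\|^2$. By (A1) and $\alpha\le1/(4L)$,
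\[
\mL(\theta_r)\le\mL(\theta_{r-1})-\frac\alpha2\|g_r\|^2-\Big(2L-\frac L2-\frac L8\Big)\|\Delta_r\|^2+\frac L8\|\Delta_{r-1}\|^2 .
\]
Condition (A2) and $1-\alpha\mu\ge3/4$ now give $V_r\le(1-\alpha\mu)V_{r-1}$ for $r\ge2$. In particular, $\|\Delta_r\|$ decays geometrically, so $\theta_r$ converges to a point with loss $\mL^*$.

For least squares, (A1) holds, and (A2) holds with $\mu$ the smallest eigenvalue of $K^{-1}\sum_kH_k$. The updates of the state described in Section 2.2 are affine in the state and smooth in the data. The output $\theta_r$ is computed on buffer $K$ from the incoming state and $Z_K$. From every initial state we have $\theta_r\to\ols$. Each block of $a$ equals the corresponding block of $\theta$ minus $\alpha/K$ times a sum of fewer than $K$ recent gradients. Hence the state at the end of an iteration converges to a limit that does not depend on the initial state. An affine map with this property has spectral radius less than one. The limit therefore gives an exact stable solution. \qed

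\end{document}
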